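# Boundary coiflets and minimax risk from sampled data: two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Silverman (2004) adapted compactly supported orthonormal wavelets, such as coiflets, to a bounded interval. They then showed that, in asymptotic minimax squared error, equally spaced Gaussian regression is no harder than the white noise model. We give short, self-contained proofs of both theorems. For the first, the boundary wavelets are counted by computing one trace. For the second, we show that the minimax risk over any star-shaped set is asymptotically unchanged by perturbations that are small compared with the root risk, so that a step function approximation suffices. For Lipschitz wavelets, this yields asymptotic equality of the two risks over Besov bodies $\Theta^\alpha_{p,\infty}(C)$ with $\alpha>1/p$, and over total variation balls.

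*Keywords:* Boundary wavelets; coiflets; exponential weights; Gaussian white noise model; minimax risk; nonparametric regression

2020 Mathematics Subject Classification: Primary 62G08; 42C40. Secondary 62C20; 62G20

## 1. Introduction

Exact asymptotic results on estimating a function $f\in L_2[0,1]$ are usually obtained in the white noise model
$$
\mathrm dY(t)=f(t)\,\mathrm dt+\varepsilon\,\mathrm dW(t),\qquad 0\le t\le1. \tag{1}
$$
In an orthonormal basis this reads
$$
y=\theta+\varepsilon z, \tag{2}
$$
where $\theta=\theta(f)\in\ell_2$ is the coefficient sequence of $f$ and $z$ has independent $N(0,1)$ entries. Real measurements look more like
$$
Y_i=f(i/N)+\sigma z_i,\qquad i=0,\dots,N-1, \tag{3}
$$
and one would like to know that the minimax risk, including its constant, is that of (2) with $\varepsilon=\varepsilon_N=\sigma/\sqrt N$.

Johnstone and Silverman [9] prove two theorems to this end. Their Theorem 1 provides orthonormal bases of $L_2[0,1]$ from wavelets with support length $2S-1$ and $R<S$ vanishing moments. Their Theorem 2 bounds the sampled-data minimax risk by $1+o(1)$ times the white noise risk, over smoothness classes described in Section 4 below. We reprove both, under the same numbers and with somewhat weaker hypotheses.

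The first theorem extends the construction of Cohen, Daubechies, Jawerth and Vial [3], [4], whose boundary scaling functions we also use. Koster and Griebel [11] gave another extension beyond $R=S$. Herley and Vetterli [8] obtain boundary filters by orthogonal completion, and Han and Michelle [7] treat general multiwavelets, working on a half-line and then reflecting. We follow the same outline. The main labour in [9] is to show that exactly $S-1$ localized wavelets belong to each end of the interval. Here their number and their support are both read off from one projection.

The risk comparison goes back to Donoho and Johnstone [6]. The proofs in [6] and [9] bound the discrepancy between discrete and continuous wavelet coefficients in Besov norm, and then appeal to the theory of asymptotically minimax coordinatewise estimators in [5]. Le Cam equivalence [1] offers no general shortcut, since it fails for $\alpha\le\frac12$ and for total variation balls [15, Section 3.3]. Our observation is that an $L_2$ approximation is enough, provided its error is small relative to the *root minimax risk*, which is far larger than the noise level. Quadrature estimates, Besov norm discrepancies and the results of [5] then all become unnecessary.

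Section 2 builds the bases. Section 3 proves the perturbation inequality for minimax risks, Section 4 bounds the error of step function approximation, and Section 5 combines the two.

## 2. Orthonormal bases on the interval

Let $1\le R<S$, and let $\mathcal P$ be the space of polynomials of degree less than $R$. Write $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$, and likewise $\psi_{jk}$. We make the following assumptions on the real functions $\phi$ and $\psi$, all of which are made in [9].

**(A1)** The smallest interval containing the support of $\phi$ is $[0,2S-1]$, and
$$
\phi=\sum_n h_n\phi_{1n},\qquad \psi=\sum_n g_n\phi_{1n},\qquad |g_n|=|h_{2S-1-n}|,
$$
where $h_n=g_n=0$ unless $0\le n\le 2S-1$.

**(A2)** For every $J$, the functions $\phi_{Jk}$ and $\psi_{jk}$, with $j\ge J$ and $k\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$.

**(A3)** $\int P\psi=0$ for all $P\in\mathcal P$.

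Put $K_j=2^j-2S+1$, so that $\phi_{jk}$ and $\psi_{jk}$ are supported in $[0,1]$ for $0\le k\le K_j$. Given boundary functions $\phi_i^{\rm l},\phi_i^{\rm r}$ $(1\le i\le R)$ and $\psi_i^{\rm l},\psi_i^{\rm r}$ $(1\le i\le S-1)$, set
$$
\begin{aligned}
\Phi_j&=\{2^{j/2}\phi^{\rm l}_i(2^jx)\}\cup\{\phi_{jk}:0\le k\le K_j\}\cup\{2^{j/2}\phi^{\rm r}_i(2^j(1-x))\},\\
\Psi_j&=\{2^{j/2}\psi^{\rm l}_i(2^jx)\}\cup\{\psi_{jk}:0\le k\le K_j\}\cup\{2^{j/2}\psi^{\rm r}_i(2^j(1-x))\},
\end{aligned}
$$
and let $V_j$ be the span of $\Phi_j$.

**Theorem 1.** *Assume (A1)–(A3). There are boundary functions, supported in $[0,2S-2]$ and as smooth on $[0,\infty)$ as $\phi$, such that the following hold whenever $2^L\ge4S-4$.*

(i) *For $j\ge L$, the set $\Phi_j$ is an orthonormal basis of $V_j$, and $\Phi_j\cup\Psi_j$ is an orthonormal basis of $V_{j+1}$. Moreover $V_j$ contains $\mathcal P$, restricted to $[0,1]$, so every member of $\Psi_j$ has $R$ vanishing moments.*

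(ii) *The set $\Phi_L\cup\bigcup_{j\ge L}\Psi_j$ is an orthonormal basis of $L_2[0,1]$.*

**Remark 1.** The condition in [9] is $2^L\ge6S-6$. The statement there places the support of $\phi$ at $[-S+1,S]$ and puts the right boundary functions on the negative axis. This changes only the labelling of $\Phi_j$ and $\Psi_j$.

We need two expansions. By (A2), the systems $\{\phi_{1m}\}$ and $\{\phi_{0k},\psi_{0k}\}$ have the same closed span, so (A1) gives
$$
\phi_{1m}=\sum_k\,(h_{m-2k}\phi_{0k}+g_{m-2k}\psi_{0k}). \tag{4}
$$
Also, as a locally finite sum,
$$
P=\sum_k\langle P,\phi_{jk}\rangle\phi_{jk},\qquad P\in\mathcal P. \tag{5}
$$
To check (5) on a bounded interval, cut $P$ off far outside it and expand by (A2). By (A3), every wavelet meeting the interval has coefficient zero.

Now work on the half-line. For $P\in\mathcal P$ define
$$
P^{(j)}=\mathbf 1_{[0,\infty)}\sum_{k<0}\langle P,\phi_{jk}\rangle\phi_{jk}
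=\mathbf 1_{[0,\infty)}P-\sum_{k\ge0}\langle P,\phi_{jk}\rangle\phi_{jk}, \tag{6}
$$
and let $B_j=\{P^{(j)}:P\in\mathcal P\}$. Since $\mathcal P$ is dilation invariant, $B_j=\{b(2^j\cdot):b\in B_0\}$. The first form of (6) shows that members of $B_j$ are supported in $[0,2^{-j}(2S-2)]$ and are orthogonal to $\phi_{jk}$ and $\psi_{jk}$ for $k\ge0$.

Let $U$ be the closed span of $\{\phi_{1m}:m\ge0\}$. It is orthogonal to $B_1$, and it contains the interior functions $G=\{\phi_{0k},\psi_{0k}:k\ge0\}$. Let $D$ be the orthogonal complement of $G$ in $U$.

**Proposition 1.** *Under (A1)–(A3):* (a) $\dim B_0=R$; (b) $\dim D=S-1$ *and* $D\subset\operatorname{span}\{\phi_{1m}:0\le m\le2S-3\}$; (c) $B_0\subset B_1\oplus D$.

*Proof.* (a) The functions $\mathbf 1_{[0,\infty)}\phi_{0k}$, $2-2S\le k\le-1$, are linearly independent, because their supports end at the distinct points $1,\dots,2S-2$. So if $P^{(0)}=0$, the polynomial $k\mapsto\int P(x+k)\phi(x)\,\mathrm dx$ has $2S-2\ge R$ zeros. Its degree is less than $R$, so it vanishes identically, and $P=0$ by (5).

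(b) For $m\ge0$, the projection of $\phi_{1m}$ on $D$ consists of the terms of (4) with $k<0$. These vanish when $m\ge2S-2$, which gives the inclusion. The dimension of $D$ is the trace of this projection. Exactly $\lfloor n/2\rfloor$ pairs $m\ge0$, $k<0$ satisfy $m-2k=n$, so
$$
\dim D=\sum_{n=0}^{2S-1}\Big\lfloor\frac n2\Big\rfloor(h_n^2+g_n^2)
=\sum_{n=0}^{2S-1} h_n^2\Big(\Big\lfloor\frac n2\Big\rfloor+\Big\lfloor\frac{2S-1-n}2\Big\rfloor\Big)=(S-1)\sum_nh_n^2=S-1. \tag{7}
$$

(c) By the second form of (6), $P^{(0)}-P^{(1)}$ is a locally finite combination of the $\phi_{1m}$ with $m\ge0$. It has compact support, so by orthonormality the combination is finite and lies in $U$. Both $P^{(0)}$ and $P^{(1)}$ are orthogonal to $G$, so their difference lies in $D$. ∎

The count (7) sums the squared entries of an orthogonal matrix that cross a cut, in the manner of Kitaev's 'flow' [10, Appendix C].

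*Proof of Theorem 1.* Take the $\phi^{\rm l}_i$ to be an orthonormal basis of $B_0$, and extend it by functions $\psi_i^{\rm l}$ to an orthonormal basis of $B_1\oplus D$. By Proposition 1 there are $R$ of the former and $S-1$ of the latter, all supported in $[0,2S-2]$ and orthogonal to $G$. Each is the restriction to $[0,\infty)$ of a finite combination of the $\phi_{1m}$, and so is as smooth as $\phi$.

Obtain $\phi^{\rm r}_i$ and $\psi^{\rm r}_i$ in the same way from the reflected pair $\phi(2S-1-x)$, $\psi(2S-1-x)$, which also satisfies (A1)–(A3). The substitution $x\mapsto1-x$ takes the reflected functions with index $(j,k)$ to the original ones with index $(j,K_j-k)$. Thus everything said about the left end applies to the right.

Let $j\ge L$. The left and right boundary functions at level $j$ are supported in $[0,\frac12]$ and $[\frac12,1]$ respectively, so $\Phi_j\cup\Psi_j$ is orthonormal. Its interior members lie in $V_{j+1}$ by (A1). Its boundary members do so by Proposition 1(b), as $2S-3\le K_{j+1}$. Since
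$$
|\Phi_j|+|\Psi_j|=(2^j-2S+2+2R)+2^j=|\Phi_{j+1}|,
$$
it is a basis of $V_{j+1}$. Splitting (5) into the ranges $k<0$, $0\le k\le K_j$ and $k>K_j$ shows that $\mathcal P\subset V_j$. This proves (i).

For (ii), it remains to see that $\bigcup V_j$ is dense. If $f\in L_2[0,1]$ vanishes near $0$ and $1$, then $\sum_k\langle f,\phi_{jk}\rangle\phi_{jk}$ has only interior terms for large $j$, and it converges to $f$ by (A2). Such $f$ are dense. ∎

## 3. Perturbation of the parameter set

For nonempty $A\subset\ell_2$, write the root minimax risk in model (2) as
$$
r(A,\varepsilon)=\inf_T\sup_{\theta\in A}\big(\mathrm E\|T(\theta+\varepsilon z)-\theta\|^2\big)^{1/2}.
$$
Randomized estimators may be allowed, since averaging out the randomization cannot increase a convex loss. In particular noise may be added to the data, so $r$ is nondecreasing in $\varepsilon$. Call $A$ *star-shaped* if $tA\subset A$ for $0\le t\le1$. For such $A$ and $\kappa\ge1$,
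$$
r(A,\varepsilon)\le r(A,\kappa\varepsilon)=\kappa\,r(\kappa^{-1}A,\varepsilon)\le\kappa\,r(A,\varepsilon). \tag{8}
$$

**Proposition 2.** *Let $A,A'\subset\ell_2$ be nonempty, with every point of $A'$ within distance $d$ of some point of $A$. Then, for $\varepsilon>0$ and $0<\delta<1$,*
$$
\sqrt{1-\delta}\;r(A',\varepsilon)\le r\big(A,\varepsilon\sqrt{1+2\delta}\big)+3\delta^{-3/2}d .
$$

Some shift of length at most $d$ moves the unknown mean into $A$. We apply a good estimator for $A$ to randomly shifted data, and let an independent copy of the data choose among the shifts. The tools are familiar: splitting a Gaussian observation by adding and subtracting noise [13], and the risk bound for exponential weights [2], [12], [16], which is derived below. We have not found their combination in Proposition 2 elsewhere; a related continuity property of entropy is proved in [14].

*Proof.* Let $T$ have root risk at most $\rho<\infty$ over $A$ at noise level $\varepsilon\sqrt{1+2\delta}$. We observe $y=\mu+\varepsilon z$ with $\mu\in A'$.

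*Step 1: the estimator.* With $z'$ an independent copy of $z$, put
$$
y'=y+\varepsilon\delta^{1/2}z',\qquad y''=y-\varepsilon\delta^{-1/2}z'.
$$
These are jointly Gaussian and uncorrelated, hence independent. Both have mean $\mu$, and their variances per coordinate are $(1+\delta)\varepsilon^2$ and $v=(1+\delta^{-1})\varepsilon^2$. Let $\pi$ be the law of $\varepsilon\delta^{1/2}z$, and set $t_w=T(y'+w)$ and $\beta=\delta/(2v)$. Draw $\hat w$ from the probability measure proportional to
$$
\exp\{\beta(2\langle y'',t_w\rangle-\|t_w\|^2)\}\,\pi(\mathrm dw), \tag{9}
$$
and estimate $\mu$ by $t_{\hat w}$. Here $\langle y'',t\rangle=\sum_\lambda y''_\lambda t_\lambda$ converges almost surely for each $t\in\ell_2$. By independence and Fubini's theorem, the weight in (9) is therefore almost surely defined for $\pi$-almost all $w$.

*Step 2: an identity.* Let $\ell(w)=\|t_w-\mu\|^2$. Up to a factor free of $w$, the weight in (9) equals
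$$
\Lambda(w)=\exp\{\beta(2\langle y''-\mu,t_w-\mu\rangle-\ell(w))\}.
$$
Given $y'$, the inner product is $N(0,v\ell(w))$, so $\mathrm E[\Lambda(w)\mid y']=\mathrm e^{-\beta(1-\delta)\ell(w)}$. Hence $M=\int\Lambda\,\mathrm d\pi$ is almost surely finite and positive, and (9) can be normalized. Moreover $X=M\mathrm e^{\beta(1-\delta)\ell(\hat w)}$ satisfies
$$
\mathrm EX=\mathrm E\int\Lambda(w)\,\mathrm e^{\beta(1-\delta)\ell(w)}\,\pi(\mathrm dw)=1 .
$$

*Step 3: the shift.* Choose $u$ with $\mu+u\in A$ and $\|u\|\le d$, and let $\pi_u$ be the translate of $\pi$ by $u$. By the Cameron–Martin formula, $\pi_u$ is equivalent to $\pi$, with $\int\log(\mathrm d\pi_u/\mathrm d\pi)\,\mathrm d\pi_u=\|u\|^2/(2\delta\varepsilon^2)$. Use $\log X\le X-1$, and apply Jensen's inequality to $M=\int\Lambda\,(\mathrm d\pi/\mathrm d\pi_u)\,\mathrm d\pi_u$, to get
$$
\beta(1-\delta)\ell(\hat w)=\log X-\log M\le X-1-\int\log\Lambda\,\mathrm d\pi_u+\frac{d^2}{2\delta\varepsilon^2}. \tag{10}
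$$
If $w$ is drawn independently from $\pi_u$, then $y'+w$ follows model (2) with mean $\mu+u\in A$ and noise level $\varepsilon\sqrt{1+2\delta}$. Hence $\mathrm E\int\ell\,\mathrm d\pi_u\le(\rho+d)^2$. In particular the inner product in $\log\Lambda$ is integrable, and it has mean zero. Taking expectations in (10) and dividing by $\beta$ gives
$$
(1-\delta)\,\mathrm E\|t_{\hat w}-\mu\|^2\le(\rho+d)^2+(1+\delta)\delta^{-3}d^2\le(\rho+3\delta^{-3/2}d)^2 .
$$
Now take the supremum over $\mu$ and the infimum over $T$. ∎

## 4. Sampled data and step functions

From now on $\phi$ is Lipschitz, $N=2^J$ is large, and $\theta(f)$ denotes the coefficients of $f$ in a basis as in Theorem 1. Put $\Psi_{L-1}=\Phi_L$, and let $\theta_j$ be the vector of coefficients on $\Psi_j$. Positive constants $c$ may change from line to line, but do not depend on $j$, $N$, $\varepsilon$ or $f$.

Members of $\Psi_j$ are bounded by $c2^{j/2}$, have Lipschitz constant at most $c2^{3j/2}$ on $[0,1]$, and are supported in intervals of length at most $c2^{-j}$. At most $c$ of them are nonzero at any point.

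As in [9], the class $\mathcal F$ is one of the following, with $C>0$ fixed.

**(B)** The Besov body $\Theta^\alpha_{p,\infty}(C)$, with $0<p\le\infty$ and $\alpha>1/p$, consisting of those $f$ with
$$
\|\theta_j\|_p\le C2^{-(\alpha+1/2-1/p)j}\quad\text{for all }j\ge L-1 .
$$
The wavelet series then converges uniformly, and $f$ is taken to be its continuous sum.

**(TV)** The left-continuous functions with total variation at most $C$. In this case set $\alpha=1$.

Consider a block $I=\{i_0,\dots,i_0+n-1\}$ of indices in (3), with $n\ge N-2S+2$. Define $\tau(x)=(i_0+\lfloor nx\rfloor)/N$ on $[0,1)$. Then $f\circ\tau$ is the step function taking the values $f(i/N)$, $i\in I$, on $n$ equal cells, and
$$
|\tau(x)-x|\le\eta:=2S/N .
$$

We use an observation of Brown and Low [1]: *the data $(Y_i)_{i\in I}$ are equivalent to model (1) with drift $f\circ\tau$ and noise level $\sigma/\sqrt n$.* Indeed, in that model the increments over the cells, multiplied by $n$, have the law of $(Y_i)_{i\in I}$. The rest of the path consists of Brownian bridges, independent of the increments and free of $f$. So either set of data can be simulated from the other.

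**Proposition 3.** *Let $\phi$ be Lipschitz, let $\mathcal F$ be as in (B) or (TV), and put $s=\min(\alpha,\frac12)$. Then $\|f\circ\tau-f\|_2\le cN^{-s}$ for all $f\in\mathcal F$.*

*Proof.* In case (TV), let $\nu(x)$ be the variation of $f$ on $[0,x]$, extended to $\mathbb R$ by constants. Then $|f(\tau(x))-f(x)|\le\nu(x+\eta)-\nu(x-\eta)$. The right-hand side is at most $C$ and has integral at most $2\eta C$, so $\|f\circ\tau-f\|_2^2\le2\eta C^2$.

In case (B), write $f=\sum_je_j$, where $e_j$ collects the terms from $\Psi_j$. For $b\in\Psi_j$, the difference $b\circ\tau-b$ is bounded by $c2^{j/2}\min(1,2^{j-J})$ and vanishes off an interval of length $c2^{-\min(j,J)}$. At most $c$ of these differences are nonzero at any point. Let $q=\max(p,2)$, so that $\|\theta_j\|_q\le\|\theta_j\|_p$. Then
$$
\|e_j\circ\tau-e_j\|_2\le\|e_j\circ\tau-e_j\|_q\le c\,2^{-(\alpha-1/p)j}\min(1,2^{j-J})\,2^{-\min(j,J)/q}.
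$$
Since $\alpha-1/p+1/q\ge s$, this is at most $c2^{-sJ}2^{-(1-s)(J-j)}$ for $j\le J$, and at most $c2^{-sJ}2^{-(\alpha-1/p)(j-J)}$ for $j>J$. Summing the two geometric series completes the proof. ∎

## 5. Comparison of minimax risks

The estimators in [9] are functions of the empirical wavelet coefficients $\tilde y$. To form these, one keeps $Y_{S-1},\dots,Y_{N-S}$ and replaces the $S-1$ observations at each end by $R$ 'preconditioned' linear combinations. One then applies $N^{-1/2}$ times the orthogonal discrete wavelet transform. All that matters here is the following property:
$$
\tilde y\ \text{ is a function of }\ Y_0,\dots,Y_{N-1},\ \text{ and it determines }\ Y_{S-1},\dots,Y_{N-S}. \tag{11}
$$
Let $\Theta=\{\theta(f):f\in\mathcal F\}$. The two minimax risks, each taken over all estimators, are
$$
\mathcal R_N=r(\Theta,\varepsilon_N)^2,\qquad
\tilde{\mathcal R}_N=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathrm E\|\hat\theta(\tilde y)-\theta(f)\|^2 .
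$$
Both are finite, since $\mathcal F$ is uniformly bounded up to additive constants.

**Theorem 2.** *Assume (A1)–(A3) with $\phi$ Lipschitz. Let $\mathcal F$ be as in (B) or (TV), let $\sigma>0$ be fixed, and let $\tilde y$ satisfy (11). Then, as $N=2^J\to\infty$,*
$$
\tilde{\mathcal R}_N=\mathcal R_N\,(1+o(1)).
$$

Theorem 2 of [9] is the upper bound, under the further assumptions that $\phi$ has $R$ continuous derivatives, that its moments of orders $1,\dots,R-1$ vanish, and, in case (B), that $\alpha<R$. For the lower bound, [9] refers to [6]. Here one argument gives both.

*Proof. Step 1: the size of the risk.* We use the standard hypercube bound. For small $\varepsilon$, take the largest $j$ with $\varepsilon2^{(\alpha+1/2)j}\le c_0$. The functions $\varepsilon\sum_{b\in\Psi_j}\pm b$ have $\|\theta_j\|_p=\varepsilon2^{j/p}$ and total variation at most $c\varepsilon2^{3j/2}$. So they belong to $\mathcal F$ if the constant $c_0$ is small enough. With independent uniform signs, the Bayes risk is $2^j\varepsilon^2$ times the positive Bayes risk for one sign in $N(0,1)$ noise. Thus $r(\Theta,\varepsilon)^2\ge c\varepsilon^{4\alpha/(2\alpha+1)}$.

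Since $\alpha/(2\alpha+1)<\min(\alpha,\frac12)$, Proposition 3 now gives, for any block $I$ as in Section 4,
$$
d:=\sup_{f\in\mathcal F}\|f\circ\tau-f\|_2=o\big(r(\Theta,\varepsilon_N)\big). \tag{12}
$$

*Step 2: one block of data.* Let $r_I$ be the root minimax risk for estimating $\theta(f)$ from $(Y_i)_{i\in I}$. Put $\varepsilon=\sigma/\sqrt n$ and $\Theta'=\{\theta(f\circ\tau):f\in\mathcal F\}$. The equivalence in Section 4 and the triangle inequality give
$$
|r_I-r(\Theta',\varepsilon)|\le d .
$$
The sets $\Theta$ and $\Theta'$ are star-shaped, and each point of either is within $d$ of a point of the other. Fix $\delta\in(0,1)$ and let $\kappa=\{(1+2\delta)/(1-\delta)\}^{1/2}$. Proposition 2 and (8) yield
$$
r(\Theta',\varepsilon)\le\kappa\,r(\Theta,\varepsilon)+c_\delta d,\qquad
r(\Theta,\varepsilon)\le\kappa\,r(\Theta',\varepsilon)+c_\delta d,
$$
where $c_\delta$ depends only on $\delta$. Also $r(\Theta,\varepsilon)/r(\Theta,\varepsilon_N)\to1$ by (8), because $n/N\to1$. Divide by $r(\Theta,\varepsilon_N)$ and use (12). Letting $N\to\infty$ and then $\delta\to0$, we obtain $r_I^2/\mathcal R_N\to1$.

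*Step 3: the empirical coefficients.* By (11), $\tilde{\mathcal R}_N$ lies between the values of $r_I^2$ for the blocks $\{0,\dots,N-1\}$ and $\{S-1,\dots,N-S\}$. Step 2 applies to both. ∎

**Remark 2.** The estimator (9) is a device for comparing risks and is not meant for computation. The coefficientwise bounds of [6] and [9, Proposition 5] are neither used nor reproved here. They remain the tool for analysing a specific rule, such as thresholding, on sampled data.
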